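# How General Is Learning with Conjectures? Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In conjecture learning, a player models its opponents by a map of the joint action and adds the resulting chain-rule term to its gradient. We determine when this construction can produce every update rule in a given smooth game. Suppose the player controls $m\ge2$ coordinates and its opponents control $k$ in total. Call a smooth rule admissible if it agrees with gradient play wherever the opponents have no first-order effect on the player's cost. For a generic cost, every admissible rule comes from a conjecture near almost every point if $k\ge m$, up to an arbitrarily small uniform error if $k\ge m+1$, and exactly if $k\ge3m-1$. None of these thresholds can be lowered: below each, we construct an open set of strongly monotone games in which the conclusion fails for the implicit (Stackelberg) gradient rule. For players of equal dimension, the thresholds are two, three and four players. For generic costs with $k\ge2m$, a pointwise test decides which admissible rules come from a conjecture. Near a point where the test fails, accuracy $\varepsilon$ requires conjectures of slope $\Theta(1/\varepsilon)$.

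## 1. Introduction

Many learning rules for continuous games correct the individual gradient by a term that anticipates the other players. Chasnov, Fiez and Ratliff [4] organize such rules through conjectural variations. Player $i$ holds a conjecture $\xi_i$, which maps the joint action $z$ to a prediction of the opponents' actions, and descends along

$$D_if_i(z)+D_i\xi_i(z)^\top D_{-i}f_i(z). \tag{1}$$

They give local convergence guarantees for particular conjectures, and they recover several known algorithms from (1) and its variants. Such a derivation gives an algorithm a strategic explanation.

The value of the explanation depends on what it excludes. An old objection to conjectural variations, recalled in [4], is that suitable conjectures can support essentially any outcome. That objection concerns a single point, where only one Jacobian has to be chosen. A learning rule prescribes behavior at all points, and one map $\xi_i$ must account for all of it. This suggests the following question:

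> *In a given game, which learning rules can be generated by a conjecture, and when does the framework cease to restrict behavior?*

One restriction is immediate: where $D_{-i}f_i=0$, the player follows its individual gradient. We call rules with this property admissible. Matching a given rule with (1) amounts to solving $m$ equations for $k$ unknown functions, where $m$ is the player's dimension and $k$ is the opponents' total dimension. Counting suggests that $k\ge m$ should suffice. This is correct near typical points, but for $m\ge2$ the global threshold is $k\ge3m-1$.

**Contributions.** We study (1) for smooth costs on Euclidean action spaces.

- We find three thresholds. For $m\ge2$, each conclusion below holds for generic costs when the stated condition holds (Theorem 2). When the condition fails, so does the conclusion, on a nonempty open set of strongly monotone games (Theorem 1). The rule that witnesses the failure is always the implicit rule of [4, 7].

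| Every admissible rule comes from a conjecture | Condition | With $n$ players of dimension $m$ |
|---|---|---|
| near almost every point | $k\ge m$ | $n\ge2$ |
| globally, up to any uniform error | $k\ge m+1$ | $n\ge3$ |
| globally and exactly | $k\ge3m-1$ | $n\ge4$ |

- For generic costs with $k\ge2m$, which includes three players of equal dimension, we characterize the rules that come from a conjecture. Approximating any other admissible rule within $\varepsilon$ on a sufficiently large ball requires slope $\Theta(1/\varepsilon)$ (Theorem 3).
- In generic games where each player controls fewer than half of the coordinates, every Nash equilibrium, and almost every other joint action, can be made globally exponentially stable by a choice of conjectures (Theorem 4).

**Related Work.** The freedom to support a prescribed point by conjectures is classical [8]. Morri et al. learn conjectures from data [13] and design them to steer play [14]. Calderone et al. [3] and Willi et al. [16] study conjectures that are consistent with the opponents' behavior. Here we prescribe the whole update field and ask whether any conjecture produces it. To our knowledge, this question has not been settled before. Andrade, Frongillo and Piliouras [1] obtain approximately arbitrary dynamics by fixing the learning rule and varying the game, whereas our game is fixed.

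The closest economic analogues are Debreu's theorem on excess demand [6] and the work of Chiappori and Ekeland [5], who decompose analytic vector fields locally into combinations of gradients. In our problem the game dictates the coefficients of the combination, and the main issue is global smooth solvability across their singularities.

Several of our tools are borrowed. Moving derivatives from the unknowns onto the coefficients, as in Lemma 1, goes back to Nash [15]. Gromov [11, §2.3.8] showed that generic underdetermined linear differential operators have right inverses. The operators in (1) form a special family, and Theorem 1 shows that they can robustly fail to be surjective although they are underdetermined. Our obstruction is a relative de Rham class of the kind studied in singularity theory [2].

**Organization.** Section 2 formulates the problem. Section 3 proves the lower bounds and Section 4 the matching constructions. Section 5 treats global convergence, and Section 6 concludes. Appendix A verifies the properties of generic costs that we use.

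## 2. Learning Rules and Conjectures

A game consists of smooth ($C^\infty$) costs $f_1,\dots,f_n$ on $X=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_n}$, with $n\ge2$. Let $g=(D_1f_1,\dots,D_nf_n)$. The game is *strongly monotone* if $Dg+Dg^\top\succeq cI$ on $X$ for some $c>0$.

Until Section 5 we fix a player $i$. We write $z=(x,y)$, where $x\in\mathbb R^m$ is its action and $y\in\mathbb R^k$ collects all other actions. Put

$$f=f_i,\qquad p=D_yf,\qquad Z=\{z:p(z)=0\}.$$

We call $p$ the *externality*. The supremum norm on a set $K$ is $\|\cdot\|_K$.

**Definition 1 (Conjectural Rule).** *A conjecture is a $C^1$ map $\xi:X\to\mathbb R^k$. It generates the field*
$$G_\xi=D_xf+(D_x\xi)^\top p.$$
*A rule is a smooth map $h:X\to\mathbb R^m$, used in the update $x\leftarrow x-\gamma h(z)$. Its adjustment is $\omega=h-D_xf$. The rule is admissible if $\omega=0$ on $Z$. It is conjectural on $U$ if $h=G_\xi$ on $U$ for some conjecture $\xi$.*

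As in [4, Definition 1], the derivatives of the cost are evaluated at the current joint action. Our lower bounds apply to all $C^1$ conjectures, and the conjectures we construct are smooth.

**Example 1 (Gradient and implicit rules).** The gradient conjecture $\xi=y-\tilde\gamma g_{-i}$ generates the opponent-shaping rule of [9]. In a strongly monotone game one can also form the *implicit rule* [4, 7],
$$h_{\rm imp}=D_xf+R^\top p,\qquad R=-(D_yg_{-i})^{-1}D_xg_{-i}. \tag{2}$$
This rule is admissible. The matrix $R(z)$ is the slope of the level set of $g_{-i}$ through $z$. Different points use different level sets, so (2) does not itself supply a single conjecture. A conjecture that generates $h_{\rm imp}$ need not satisfy $D_x\xi=R$. It only needs $(D_x\xi-R)^\top p=0$.

### 2.1 The Direction of the Externality

We identify an adjustment $\omega$ with the one-form $\sum_a\omega_a\,dx_a$. Throughout, $d$ is the exterior derivative in $x$, with $y$ held fixed. The equation $h=G_\xi$ becomes
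$$L\xi=\omega,\qquad L\xi:=\sum_{j=1}^kp_j\,d\xi_j .$$

Outside $Z$, let $\nu=p/|p|$ and define
$$\Pi(z)=\ker D_x\nu(z),\qquad \Sigma=\{z\notin Z:\dim\Pi(z)\ge2\}.$$
Thus $\Pi(z)$ consists of the player's moves that leave the direction of the externality unchanged to first order. In terms of the $k\times(m+1)$ matrix $E=[\,p\ \ D_xp\,]$, we have
$$\dim\Pi=m+1-\operatorname{rank}E.$$

Near a point outside $Z$ we may relabel the coordinates of $y$ so that $p_k\neq0$. We then put $q_j=p_j/p_k$ for $j<k$, so that $\Pi=\bigcap_j\ker dq_j$.

**Lemma 1.** *On an open set where $p_k\ne0$, let $V,\eta_1,\dots,\eta_{k-1}$ be smooth. Put $\xi_j=-\eta_j$ for $j<k$ and $\xi_k=V+\sum_{j<k}q_j\eta_j$. Then*
$$L\xi=p_k\Big(dV+\sum_{j<k}\eta_j\,dq_j\Big).$$

*Proof.* Expand $L\xi/p_k=d\xi_k+\sum_{j<k}q_j\,d\xi_j$. The terms $q_j\,d\eta_j$ cancel. $\square$

We also use Hadamard's lemma. If $0$ is a regular value of a smooth map $F$, then every smooth function vanishing on $F^{-1}(0)$ is a combination of the components of $F$ with smooth coefficients. The coefficients can be chosen with compact support if the function has compact support.

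### 2.2 Generic Costs

Spaces of costs and games carry the Whitney $C^\infty$ topology. A property is *generic* if it holds on a residual set. Residual sets are dense [10, Chapter II], so a property that fails on a nonempty open set is not generic.

Suppose $\dim\Pi(\bar z)=2$, and put $\ell=k-m+1$. After relabeling, the $m-2$ forms $dq_{\ell+1},\dots,dq_{k-1}$ are independent at $\bar z$. Two coordinates of $x$, denoted $u=(u_1,u_2)$, then complete $\sigma=(q_{\ell+1},\dots,q_{k-1},y)$ to a chart. In this chart,
$$\Sigma=\{\nabla_uq_j=0\text{ for all }j\le\ell\},\qquad \Pi=\operatorname{span}(\partial_{u_1},\partial_{u_2})\text{ on }\Sigma. \tag{3}$$

**Definition 2 (Nondegenerate Point).** *A point $\bar z\in\Sigma$ is nondegenerate if $\dim\Pi(\bar z)=2$ and, in such a chart:*

- *(N1) the $2\ell$ functions $\partial_{u_a}q_j$, $j\le\ell$, have independent differentials in $(u,\sigma)$ at $\bar z$;*
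- *(N2) the Hessians $\nabla_u^2q_j(\bar z)$, $j\le\ell$, span the symmetric $2\times2$ matrices.*

**Proposition 1.** *A generic cost $f$ has the following properties.*

- *(a) Zero is a regular value of $p$.*
- *(b) If $k\ge m$, then $Z\cup\Sigma$ is closed and has measure zero.*
- *(c) If $k\ge m+1$, every level set of $z\mapsto(y,\operatorname{span}p(z))$ on $X\setminus Z$ is countable.*
- *(d) If $k\ge2m$, then $D_xp$ has rank $m$ on $Z$, the set $\Sigma$ is closed, and all its points are nondegenerate.*
- *(e) If $k\ge3m-1$, then $\Sigma$ is empty.*

The proof is a transversality argument, given in Appendix A. The number $3m-1$ arises because the condition $\operatorname{rank}E<m$ has codimension $2(k-m+1)$, which exceeds $\dim X=m+k$ exactly when $k\ge3m-1$.

## 3. Rules That No Conjecture Generates

### 3.1 Two Circulation Tests

If the direction of the externality is constant along a loop, the conjectured effects along that loop sum to zero. The same holds approximately on small loops tangent to $\Pi$.

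**Lemma 2.** *Let $h$ be a rule with adjustment $\omega$.*

*(a) If $y$ and $\nu$ are constant on a closed $C^1$ curve $\mathcal C\subset X\setminus Z$, then $\oint_{\mathcal C}L\xi/|p|=0$ for every conjecture $\xi$.*

*(b) Suppose $\bar z\in\Sigma$ and the two-form $d(\omega/|p|)$ does not vanish on $\Pi(\bar z)$. For every compact neighborhood $K$ of $\bar z$ there is $c>0$ such that every conjecture satisfies*
$$\|h-G_\xi\|_K\,\big(1+\|D_x\xi\|_K\big)\ge c. \tag{4}$$

*Proof.* We have $L\xi/|p|=\sum_j\nu_j\,d\xi_j$, which proves (a).

For (b), choose $e,e'\in\Pi(\bar z)$ on which the two-form is nonzero. Let $\mathcal C_r$ be the loop $t\mapsto\bar z+r(e\cos t+e'\sin t,0)$. Write $\varepsilon=\|h-G_\xi\|_K$ and $\Lambda=\|D_x\xi\|_K$. Since $\nu-\nu(\bar z)=O(r^2)$ on $\mathcal C_r$,
$$\oint_{\mathcal C_r}\frac{L\xi}{|p|}=\sum_j\oint_{\mathcal C_r}\big(\nu_j-\nu_j(\bar z)\big)\,d\xi_j=O(\Lambda r^3).$$
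By Stokes' theorem, $|\oint_{\mathcal C_r}\omega/|p||\ge ar^2$ for some $a>0$ and all small $r$. Hence
$$ar^2\le C(\varepsilon r+\Lambda r^3)\qquad(0<r\le r_0),$$
with $a,C,r_0$ independent of $\xi$. Taking $r=\min\{r_0,a/(2C)\}/(1+\Lambda)$ gives $\varepsilon\ge ar/(2C)$, which is (4). $\square$

For the implicit rule, regard the rows $R_j$ of $R$ as one-forms, so that $\omega/|p|=\sum_j\nu_jR_j$. Each $d\nu_j$ vanishes on $\Pi$. Therefore
$$d(\omega/|p|)\big|_\Pi=\Omega\big|_\Pi,\qquad \Omega:=\sum_j\nu_j\,dR_j. \tag{5}$$

### 3.2 Lower Bounds in Strongly Monotone Games

Let $\mathbb B\subset X$ be the closed ball of radius $2$ about the origin.

**Theorem 1.** *Let $m\ge2$, and let the opponents have any positive dimensions with sum $k$. In each case below, the conclusion holds on a nonempty open set of strongly monotone games.*

- *(i) If $k\le m-1$, there is a ball such that $h_{\rm imp}$ is not conjectural on any nonempty open subset of it.*
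- *(ii) If $k\le m$, then $\inf_\xi\|h_{\rm imp}-G_\xi\|_{\mathbb B}>0$.*
- *(iii) If $k\le3m-2$, then $h_{\rm imp}$ satisfies (4) with $K=\mathbb B$ and some $c>0$. In particular, it is not conjectural on $\mathbb B$.*

*Proof.* Write $s=y_k$. Let $\chi$ be smooth, compactly supported and equal to one on the ball of radius $3$. Each opponent's cost is half the squared norm of its own action, and the opponent who controls $s$ also pays
$$\delta\chi\,\big(\tfrac12x_1s^2+x_2s\big).$$
Player $i$ has cost
$$f=\tfrac12|x|^2+s+\delta\chi\varphi,$$
where $\varphi$ is a polynomial chosen below. For small $\delta>0$, we have $p_k\ge\frac12$ on $\mathbb B$, and $Dg$ is uniformly close to $I$. This game and all nearby games are therefore strongly monotone.

On $\mathbb B$ we have $g_{-i}=(y_1,\dots,y_{k-1},(1+\delta x_1)s+\delta x_2)$. Thus $R_j=0$ for $j<k$, while
$$R_k=-\delta\,\frac{s\,dx_1+dx_2}{1+\delta x_1},\qquad dR_k=\frac{\delta^2}{(1+\delta x_1)^2}\,dx_1\wedge dx_2. \tag{6}$$
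In particular $\Omega(e_1,e_2)>0$ at the origin. This inequality persists under small changes of the game, the point and the two vectors.

*Part (i).* Take $\varphi=\sum_{j<k}y_jx_{j+2}$, so that $p=(\delta x_3,\dots,\delta x_{k+1},1)$ on $\mathbb B$. The matrix $E$ has full row rank, and $e_1,e_2\in\Pi$. Full row rank persists under perturbation, so $\Pi$ varies continuously with the point and the game. In every nearby game, and at every point of a small fixed ball, $\Pi$ therefore contains vectors close to $e_1$ and $e_2$. By (5), Lemma 2(b) applies at each such point. This proves (i), and also (iii) when $k<m$.

*Part (ii).* If $k<m$, keep the same $\varphi$ and set
$$F=(x_1^2+x_2^2,\ q_1,\dots,q_{k-1},\ x_{k+2},\dots,x_m).$$
If $k=m$, set
$$\varphi=y_1(x_1^2+x_2^2)+\sum_{j=2}^{m-1}y_jx_{j+1},\qquad F=q.$$
In both cases $F$ equals $(x_1^2+x_2^2,x_3,\dots,x_m)$ on $\mathbb B$, up to rescaling its components. Within the slice $y=0$, the unit circle $\mathcal C$ in the $(x_1,x_2)$-plane is a regular level set of $F$. The direction $\nu$ is constant on $\mathcal C$, so (6) gives
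$$\oint_{\mathcal C}\omega/|p|=\nu_k\oint_{\mathcal C}R_k>0.$$

In a nearby game, the implicit function theorem gives a closed level curve of $F$ in the same slice that is $C^1$-close to $\mathcal C$. On it $q$, and hence $\nu$, is constant, and the circulation of $\omega/|p|$ is still positive. By Lemma 2(a), the form $(\omega-L\xi)/|p|$ has this same circulation for every $\xi$. This bounds $\|\omega-L\xi\|_{\mathbb B}$ away from zero.

*Part (iii).* It remains to treat $m\le k\le3m-2$, that is, $1\le\ell\le2m-1$. Split $y=(v,w,s)$, with $v\in\mathbb R^\ell$ and $w=(w_3,\dots,w_m)$. The vector $(x,w,s)$ has $2m-1$ coordinates, so we can choose $\ell$ distinct ones, $t_1,\dots,t_\ell$. Take
$$\varphi=\sum_{a=3}^mx_aw_a+\tfrac12x_1|v|^2+x_2\sum_{j=1}^{\ell}v_jt_j .$$

At the origin, $E$ has an invertible block of size $m-1$ in the rows $(w,s)$ and the columns $p,\partial_{x_3}p,\dots,\partial_{x_m}p$. All its other entries vanish there. Let $S(z)\in\mathbb R^{\ell\times2}$ be the Schur complement of this block, so that $\operatorname{rank}E=m-1+\operatorname{rank}S$ near the origin. Since $\partial_{v_j}f=\delta(x_1v_j+x_2t_j)$,
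$$S_{j1}=\delta\,(v_j+x_2\,\partial_{x_1}t_j)+O(|z|^2),\qquad S_{j2}=\delta\,(t_j+x_2\,\partial_{x_2}t_j)+O(|z|^2).$$
The linear part of $S_{j2}$ is $\delta t_j$ or $2\delta t_j$. The coordinate $v_j$ occurs only in the linear part of $S_{j1}$. These $2\ell$ linear parts are independent, so $S$ is a submersion at the origin.

Consequently, in every sufficiently close game, $S$ has a zero $\bar z$ close to the origin. There $\dim\Pi(\bar z)=2$. Solving for $\ker E(\bar z)$ with the invertible block shows that $\Pi(\bar z)$ contains vectors close to $e_1$ and $e_2$. Now (5) and Lemma 2(b) give (4). $\square$

The compact $n$-player formula in [4] keeps only the diagonal blocks of $D_yg_{-i}$ in (2). Theorem 1 holds for that version as well, because this matrix is diagonal on $\mathbb B$ in the unperturbed games.

**Example 2 (Three players with planar actions).** Let the actions be $(x_1,x_2)$, $(v_1,v_2)$ and $(v_3,s)$. Near the origin, the construction gives
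$$\begin{aligned}
f_1&=\tfrac12|x|^2+s+\delta\big(\tfrac12x_1|v|^2+x_2(v_1x_1+v_2x_2+v_3s)\big),\\
f_2&=\tfrac12(v_1^2+v_2^2),\\
f_3&=\tfrac12(v_3^2+s^2)+\delta\big(\tfrac12x_1s^2+x_2s\big).
\end{aligned}$$
Player 1 has four unknown functions with which to satisfy two equations. Yet no conjecture generates its implicit rule, in this game or in any sufficiently close one.

## 4. Deriving Rules from Conjectures

In this section $f$ is any cost with the properties in Proposition 1. We call a form *solvable in* an open set $U$ if it equals $L\xi$ for some $\xi\in C_c^\infty(U,\mathbb R^k)$. Since $L$ is linear, compactly supported solutions can be added together.

### 4.1 Approximate Solutions

On an open set $U$ where $p_k\ne0$, call $a\in C_c^\infty(U)$ *adapted* if $da=\sum_jb_j\,dq_j$ with $b_j\in C_c^\infty(U)$. The form $da$ then vanishes on $\Pi$.

**Lemma 3.** *Let $k\ge m+1$, and let $U\subset X\setminus Z$ be open.*

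*(a) If $p_k\neq0$ on $U$, every $\bar z\in U$ admits an adapted function $a\ge0$ with $a(\bar z)=1$ and arbitrarily small support.*

*(b) Every smooth form with compact support in $U$ is a uniform limit of forms solvable in $U$.*

*Proof.* For (a), put $\Phi=(q,y)$. The level set of $\Phi$ through $\bar z$ is countable. Hence there are arbitrarily small closed balls $B$ about $\bar z$ with $\Phi(\bar z)\notin\Phi(\partial B)$. Choose a smooth $\beta\ge0$ that equals one at $\Phi(\bar z)$ and vanishes near $\Phi(\partial B)$. Then $a=\mathbf 1_B\cdot(\beta\circ\Phi)$ is smooth, and it is adapted by the chain rule.

For (b), a partition of unity lets us assume that $U$ is bounded and $p_k\ne0$ on $U$. The adapted functions form an algebra. By (a), it separates points and has no common zero. By the Stone–Weierstrass theorem, it is dense in $C_0(U)$. If $a$ is adapted, then
$$a\,dx_r=d(ax_r)-\sum_jx_rb_j\,dq_j,$$
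so $p_ka\,dx_r$ is solvable in $U$ by Lemma 1. It now suffices to approximate each coefficient $\omega_r/p_k$ by adapted functions. $\square$

### 4.2 Exact Solutions

**Lemma 4.** *Let $k\ge m+1$, and let $U$ be open and disjoint from $Z\cup\Sigma$. Every smooth form with compact support in $U$ is solvable in $U$.*

*Proof.* By a partition of unity, it suffices to find a neighborhood $Q\subset U$ of each $\bar z\in U$ for which the assertion holds.

Since $\dim\Pi(\bar z)\le1$, we may assume that $p_k\ne0$ and that $dq_1,\dots,dq_{m-1}$ are independent near $\bar z$. Complete $\sigma=(q_1,\dots,q_{m-1},y)$ to a chart $(\sigma,t)$, and take a coordinate box $Q=N\times I$ about $\bar z$. By Proposition 1(c), $q$ is not constant on the $t$-segment through $\bar z$. After shrinking $N$, there are therefore an index $j$ and an open interval $I'\subset I$ with $\partial_tq_j\ne0$ on $N\times I'$. Fix $\beta\in C_c^\infty(I')$ with integral one.

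Let $\omega$ have compact support in $Q$. Let $\theta_t$ be the $dt$-coefficient of $\theta=\omega/p_k$ in the basis $dq_1,\dots,dq_{m-1},dt$. Define
$$M(\sigma)=\int_I\theta_t\,dt,\qquad \eta_j=\frac{M\beta}{\partial_tq_j},\qquad V(\sigma,t)=\int_{\inf I}^t(\theta_t-M\beta)\,dt',$$
with $\eta_j=0$ outside $N\times I'$. Both $\eta_j$ and $V$ have compact support in $Q$. The form $\theta-dV-\eta_j\,dq_j$ has no $dt$-component. It is thus a combination of $dq_1,\dots,dq_{m-1}$ with compactly supported coefficients, and Lemma 1 applies. $\square$

**Lemma 5.** *Let $k\ge2m$. Every $\bar z\in Z$ has arbitrarily small neighborhoods $Q$, disjoint from $\Sigma$, such that every smooth form with compact support in $Q$ that vanishes on $Z$ is solvable in $Q$.*

*Proof.* By Proposition 1(d), after relabeling, $u=(p_1,\dots,p_m)$ and $y$ form a chart. Take $Q=B\times N$, where $B$ is a ball about $u=0$. Then $\operatorname{rank}E\ge m$ on $Q$, so $Q$ misses $\Sigma$.

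By Hadamard's lemma, $\omega=\sum_{j,a}p_jr_{ja}(u,y)\,du_a$ with $r_{ja}\in C_c^\infty(Q)$. Put $\xi^0_j=\sum_ar_{ja}(0,y)u_a$. Then $\omega-L\xi^0=w\cdot du$ for a smooth $w$ with $w(0,y)=0$. Define
$$V(u,y)=\int_0^1u\cdot w(\tau u,y)\,\frac{d\tau}{\tau},\qquad \xi^1=(\nabla_uV-w,\ 0)\in\mathbb R^m\times\mathbb R^{k-m}. \tag{7}$$
The function $V$ is smooth because $w(0,y)=0$. Differentiating the identity $V(\lambda u,y)=\lambda\int_0^\lambda u\cdot w(\tau u,y)\,d\tau/\tau$ at $\lambda=1$ gives $u\cdot\nabla_uV=V+u\cdot w$. Hence $\sum_{a\le m}u_a\xi^1_a=V$, and
$$L\xi^1=dV-\sum_{a\le m}\xi^1_a\,du_a=w\cdot du .$$

Thus $\xi=\xi^0+\xi^1$ solves $L\xi=\omega$ on $Q$. It vanishes for $y$ outside a compact subset of $N$. Let $\beta\in C_c^\infty(B)$ equal one near $0$. Then $\beta\xi$ has compact support in $Q$, and $\omega-L(\beta\xi)$ has compact support in $Q\setminus Z$. Lemma 4 solves this remainder. $\square$

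**Theorem 2.** *The following hold for a generic cost $f$.*

- *(i) If $k\ge m$, every point of an open set of full measure has a neighborhood on which every rule is conjectural.*
- *(ii) If $k\ge m+1$, then for every admissible $h$ and $\varepsilon>0$ there is a smooth conjecture with $\|h-G_\xi\|_X\le\varepsilon$. It can be supported in any given open set containing $\operatorname{supp}\omega$.*
- *(iii) If $k\ge3m-1$ or $m=1$, every admissible rule is conjectural on $X$.*

*Proof.* For (i), take a point outside $Z\cup\Sigma$ and use the chart $(\sigma,t)$ of Lemma 4, whose existence requires only $\dim\Pi\le1$. If $\partial_tV=\theta_t$, then $\theta-dV$ is a combination of $dq_1,\dots,dq_{m-1}$. Lemma 1 gives a local solution, and a cutoff extends it from a smaller neighborhood to $X$.

For (ii), let $O\supset\operatorname{supp}\omega$ be open. Choose a smooth $\chi:X\to[0,1]$ that vanishes near $Z$ and equals one where $|\omega|\ge\varepsilon/2$. Cover $X$ by a locally finite family of balls $B_1,B_2,\dots$. Split $\chi\omega$ into pieces with compact support in $(B_r\cap O)\setminus Z$. Approximate the $r$th piece within $2^{-r-1}\varepsilon$ by Lemma 3, and add the conjectures.

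For (iii), if $k\ge3m-1$, then $k\ge2m$ and $\Sigma$ is empty. Lemmas 4 and 5 cover $X$ by neighborhoods of diameter at most one in which compactly supported forms vanishing on $Z$ are solvable. Split $\omega$ by a subordinate locally finite partition of unity with compact supports, and add the solutions. The bound on the diameters makes this sum locally finite.

If $m=1$, Hadamard's lemma gives $\omega=\sum_jp_jr_j\,dx$, and we take $\xi_j=\int_0^xr_j(x',y)\,dx'$. $\square$

**Example 3 (Bilinear coupling).** Let $k=m$ and $f=\phi(x)+x^\top Ay+\psi(y)$, with $A$ invertible. Then $(p,y)$ is a global chart, and (7) generates every admissible rule. This covers the quadratic games of [4] with invertible coupling. The failure in Theorem 1(ii) at $k=m$ is thus an effect of nonlinear coupling.

### 4.3 A Complete Test and the Optimal Slope

When $k\ge2m$, the obstruction in Lemma 2(b) is the only one, and the bound (4) has the correct order. The test is
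$$d(\omega/|p|)\big|_{\Pi(z)}=0\quad\text{for every }z\in\Sigma. \tag{8}$$

**Lemma 6.** *Let $k\ge2m$. Every $\bar z\in\Sigma$ has arbitrarily small neighborhoods $Q\subset X\setminus Z$ with the following properties for each smooth form $\omega$ with compact support in $Q$.*

*(a) If $\omega$ satisfies (8), it is solvable in $Q$.*

*(b) In any case, as $\varepsilon\to0$ there are $\xi\in C_c^\infty(Q,\mathbb R^k)$ with $\|\omega-L\xi\|_Q=O(\varepsilon)$ and $\|\xi\|_{C^1}=O(1/\varepsilon)$.*

*Proof.* **Step 1: coordinates.** Use the chart (3), translated so that $\bar z=0$. In Lemma 1 we may replace $q_1,\dots,q_\ell$ by invertible constant linear combinations of them. By (N2), we may therefore assume that $\nabla_u^2q_1(0)$ is positive definite.

The Morse lemma with parameters [12, Appendix C.6] then gives a smooth change of $u$, depending on $\sigma$, after which $q_1=|u|^2+q_1(0,\sigma)$. This change preserves (3), (N1) and (N2). By (N2) again, we may assume that $q_2$ has the same Hessian in $u$ at the origin as $u_1u_2$.

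Take a small box $Q=B\times N$, with $B$ a disc about $u=0$, on which (N1) holds. Let $d_u$ denote differentiation with $\sigma$ fixed, and let $\theta$ be the $du$-part of $\omega/p_k$. We first solve, exactly or approximately,
$$\theta=d_uV+\sum_{j\le\ell}\eta_j\,d_uq_j. \tag{9}$$

**Step 2: averaging over circles.** For $\zeta=\zeta_1du_1+\zeta_2du_2$, let $\langle\zeta\rangle(u,\sigma)$ be the mean of $\operatorname{curl}\zeta=\partial_1\zeta_2-\partial_2\zeta_1$ over the centered disc of radius $|u|$. Identifying $\mathbb R^2$ with $\mathbb C$, this is the mean of $\operatorname{curl}\zeta(wu,\sigma)$ over $|w|\le1$. It is therefore smooth and radial in $u$. The circulation of $\zeta$ on the circle of radius $|u|$ is $\pi|u|^2\langle\zeta\rangle$. Hence $\langle b\zeta\rangle=b\langle\zeta\rangle$ for smooth radial $b$.

We need two facts. First, if $u_1\zeta_2-u_2\zeta_1=0$, then $\zeta$ is a smooth multiple of $d_uq_1=2u\cdot du$. Indeed, $\zeta_1$ vanishes on $\{u_1=0\}$, so $\zeta_1=2\eta u_1$ with $\eta$ smooth, and then $\zeta_2=2\eta u_2$. In particular, a smooth radial $b$ satisfies $d_ub=b'\,d_uq_1$ with $b'$ smooth. Integrating along rays shows that $b-b(0,\sigma)$ is $|u|^2$ times a smooth function.

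Second,
$$\langle\zeta\rangle=0\quad\Longrightarrow\quad \zeta=d_uV+\eta\,d_uq_1\ \text{ with $V,\eta$ smooth}. \tag{10}$$
To see this, put $F=u_1\zeta_2-u_2\zeta_1$, which has mean zero on each circle, and set
$$V(u,\sigma)=\frac1{2\pi}\int_0^{2\pi}t\,F(e^{\mathrm it}u,\sigma)\,dt. \tag{11}$$
Integration by parts gives $(u_1\partial_2-u_2\partial_1)V=F$. The first fact now applies to $\zeta-d_uV$.

We will also use two particular forms. For a vector $b(\sigma)\in\mathbb R^2$, put $\lambda_b=b_2u_1-b_1u_2$. Put $\alpha_0=\frac12(u_1^2-u_2^2)\,d_uq_2$. Then
$$\operatorname{curl}(\lambda_b\,d_uq_j)=b\cdot\nabla_uq_j,\qquad \langle\alpha_0\rangle=|u|^2\big(\tfrac12+O(|u|+|\sigma|)\big). \tag{12}$$
The second formula follows by expanding $\operatorname{curl}\alpha_0=u_1\partial_2q_2+u_2\partial_1q_2$, whose terms linear in $u$ average to zero.

**Step 3: the exact case.** Since $d\nu_k$ vanishes on $\Pi$, condition (8) says that $\operatorname{curl}\theta=0$ on $\Sigma$. By (N1) and Hadamard's lemma, $\operatorname{curl}\theta=\sum_{j\le\ell}b^j\cdot\nabla_uq_j$ with $b^j\in C_c^\infty(Q,\mathbb R^2)$. Put
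$$\theta'=\theta-\sum_{j\le\ell}\lambda_{b^j(0,\sigma)}\,d_uq_j .$$
By (12), $\langle\theta'\rangle$ vanishes at $u=0$. For small $Q$, the first fact and (12) show that $b=\langle\theta'\rangle/\langle\alpha_0\rangle$ is smooth and radial. Applying (10) to $\theta'-b\alpha_0$ solves (9).

**Step 4: a singular solution in the general case.** Put
$$\kappa_j(\sigma)=\nabla_uq_j(0,\sigma),\qquad \rho^2=|u|^2+\sum_{j\le\ell}|\kappa_j|^2.$$
Because $\nabla_uq_1=2u$, the function $\rho$ is comparable to $\max_{j\le\ell}|\nabla_uq_j|$. By (N1), it is comparable to the distance from $\Sigma$. Shrinking $Q$ if necessary, Taylor's theorem shows that a fixed smooth function of order $O(\rho^r)$ has derivatives of order $t\le r$ bounded by $O(\rho^{r-t})$.

Let $\alpha=\alpha_0+\sum_j\lambda_{\kappa_j}d_uq_j$. This is a combination of the $d_uq_j$ with smooth coefficients of order $O(\rho^2)$. By (12),
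$$\Delta:=\langle\alpha\rangle=\sum_j|\kappa_j|^2+|u|^2\big(\tfrac12+O(|u|+|\sigma|)\big),$$
so $\Delta$ is comparable to $\rho^2$.

Let $\theta_0=\frac12(u_1du_2-u_2du_1)$, for which $\langle\theta_0\rangle=1$. By (10),
$$\Delta\theta_0-\alpha=d_uV_0+\eta_0\,d_uq_1 .$$
The left side is $O(\rho^3)$ and $\rho$ is radial, so (11) gives $V_0=O(\rho^4)$. It follows that $\eta_0u_1=O(\rho^3)$. The coordinate $u_1$ vanishes to exactly first order at every point of $\Sigma$, so $\eta_0=O(\rho^2)$.

Now put $A=\langle\theta\rangle$. By (10), the form $\theta-A\theta_0$ has a smooth representation of type (9), so it remains to treat $A\theta_0$. Outside $\Sigma$, set $b=A/\Delta$ and $b'=(A'\Delta-A\Delta')/\Delta^2$. Then
$$A\theta_0=b\alpha+d_u(bV_0)+(b\eta_0-b'V_0)\,d_uq_1 .$$
Derivatives of order $t\le2$ of $b$ and $b'$ are $O(\rho^{-2-t})$ and $O(\rho^{-4-t})$, respectively. We have thus represented $A\theta_0$ in the form (9) outside $\Sigma$, with
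$$|D^tV|=O(\rho^{2-t})\quad(t\le2),\qquad |D^t\eta_j|=O(\rho^{-t})\quad(t\le1).$$
Here $D$ differentiates in all variables.

**Step 5: smoothing.** Multiply these $V$ and $\eta_j$ by $\psi_\varepsilon=\psi(\Delta/\varepsilon^2)$, where $\psi$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. The products are smooth and satisfy
$$\|V\|_{C^2}=O(1),\qquad \|\eta_j\|_{C^1}=O(1/\varepsilon).$$
The resulting error in (9) is $e=(1-\psi_\varepsilon)A\theta_0-bV_0\,d_u\psi_\varepsilon$. It is supported in $\{\rho\le C\varepsilon\}$ and has size $O(\varepsilon)$. Outside that set, the functions do not depend on $\varepsilon$.

**Step 6: compact support.** In case (a), take $e=0$. In both cases,
$$\omega/p_k-e-dV-\sum_{j\le\ell}\eta_j\,dq_j$$
has no $du$-part, so it equals $\sum_{j>\ell}\eta_j\,dq_j$ for smooth $\eta_j$. In case (b), these coefficients also have $C^1$ norm $O(1/\varepsilon)$. Lemma 1 gives a smooth $\xi$ on $Q$ with $L\xi=\omega-p_ke$, and with the required $C^1$ bound in case (b). By construction, $\xi$ vanishes for $\sigma$ outside a fixed compact subset of $N$.

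Choose $\beta\in C_c^\infty(B)$ equal to one near $0$. For small $\varepsilon$, the remainder
$$\omega-p_ke-L(\beta\xi)=L\big((1-\beta)\xi\big)$$
has compact support in $Q\setminus\Sigma$ and does not depend on $\varepsilon$. Solve it by Lemma 4 and add the solution to $\beta\xi$. $\square$

For a rule $h$ and a compact set $K$, define the least slope needed for accuracy $\varepsilon$:
$$\Lambda_K(\varepsilon)=\inf\{\|D_x\xi\|_K:\ \|h-G_\xi\|_K\le\varepsilon\}.$$

**Theorem 3.** *Let $k\ge2m$, let $f$ be generic, and let $h$ be admissible.*

- *(i) The rule $h$ is conjectural on $X$ if and only if (8) holds.*
- *(ii) For every compact $K$, $\Lambda_K(\varepsilon)=O(1/\varepsilon)$ as $\varepsilon\to0$. If (8) fails at an interior point of $K$, then $\Lambda_K(\varepsilon)=\Theta(1/\varepsilon)$. The constants depend on $f$, $h$ and $K$.*

*Proof.* Lemma 2(b) gives necessity in (i) and the lower bound in (ii).

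For each point $\bar z$, take a neighborhood $Q$ of diameter at most one from Lemma 4, 5 or 6. If $\bar z\notin\Sigma$, then $Q$ misses $\Sigma$. Choose a nonnegative function in $C_c^\infty(Q)$ that is positive at $\bar z$. When $\bar z\in\Sigma$, choose it adapted, using Lemma 3(a).

Select a locally finite subfamily with positive sum, and normalize it to a partition of unity $(\chi_r)$. At points of $\Sigma$, every $d\chi_r$ vanishes on $\Pi$. Hence if $\omega$ satisfies (8), so does every $\chi_r\omega$. The three lemmas solve these pieces, and the locally finite sum of the solutions proves (i).

For the upper bound in (ii), keep the finitely many pieces whose supports meet $K$. Use Lemma 6(b) in place of Lemma 6(a), and rescale $\varepsilon$ by a constant. $\square$

When $2m\le k\le3m-2$, Theorems 1 and 3 both apply. For a generic game in the open set of Theorem 1(iii), the implicit rule has $\Lambda_{\mathbb B}(\varepsilon)=\Theta(1/\varepsilon)$.

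## 5. Global Convergence by Choice of Conjectures

We now let all players hold conjectures. Write $z=(z_1,\dots,z_n)$, $k_i=\sum_{j\ne i}m_j$, $p^i=D_{-i}f_i$ and $Z_i=\{p^i=0\}$. A profile of conjectures generates a joint field $G$ with components (1). In the terminology of [4], the zeros of $G$ are the general conjectural variations equilibria. Such an equilibrium is stable if the eigenvalues of $DG$ there have positive real parts.

**Theorem 4.** *Suppose $k_i>m_i$ for all $i$. In a generic game, $\bigcup_iZ_i$ is a closed null set that contains no Nash equilibrium. For each $z^*$ outside it, there are smooth conjectures for which $z^*$ is the only general conjectural variations equilibrium, is stable, and attracts every solution of $\dot z=-G(z)$ exponentially. From any bounded set of initial points, the iteration $z\leftarrow z-\gamma G(z)$ converges geometrically to $z^*$ for all sufficiently small $\gamma>0$.*

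*Proof.* Generically, each $Z_i$ is empty or a submanifold of dimension $m_i$. For $i\neq j$, the jet condition $p^i=p^j=0$ has codimension $k_i+k_j>\dim X$. The condition $p^i=0$, $g=0$ also has codimension greater than $\dim X$. By the transversality theorem in Appendix A, the sets $Z_i$ are generically disjoint and contain no zero of $g$.

*A Lyapunov function.* For a symmetric positive definite matrix $P$, put $w=P(z-z^*)$ and $W=\langle z-z^*,w\rangle$. On pairs $(P,z)$ with $z\in Z_i$, the map $(P,z)\mapsto w_{-i}$ is a submersion, because $z\ne z^*$. Since $m_i<k_i$, its zero set projects to a null set of matrices. Fix $P$ outside these null sets. Then
$$H(z):=\sum_j|p^j(z)|^2|w_j(z)|^2>0\qquad(z\ne z^*).$$
This is clear outside $\bigcup_iZ_i$. On $Z_i$, it follows from $w_{-i}\neq0$ and $p^j\ne0$ for $j\ne i$.

*Near the target.* Define
$$\xi_i^0(z)=\frac{p^i(z^*)}{|p^i(z^*)|^2}\Big(\frac\lambda2|z_i-z_i^*|^2-\langle D_if_i(z^*),z_i-z_i^*\rangle\Big).$$
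The resulting field satisfies $G^0(z^*)=0$ and $DG^0(z^*)=\lambda I+M$, where $M$ does not depend on $\lambda$. For large $\lambda$, the point $z^*$ is stable and $\langle G^0,w\rangle\ge2W$ near $z^*$.

*Away from the target.* Choose a smooth $\mu\ge0$ that vanishes near $z^*$ and satisfies $\langle G^0,w\rangle+\mu H\ge2W$ on $X$. The adjustment $\mu|p^j|^2w_j$ vanishes on $Z_j$. Its support lies in $O=\{|z-z^*|>r\}$ for some $r>0$.

Approximate these adjustments by Theorem 2(ii), with conjectures supported in $O$, and add those conjectures to the $\xi_j^0$. Since $W/|w|$ is bounded away from zero on $O$, a small enough error gives
$$\langle G,w\rangle\ge W\ \text{ on }X,\qquad G=G^0\ \text{ near }z^*.$$
Thus $z^*$ is the only zero of $G$, and $\dot W\le-2W$ along the flow.

On each sublevel set of $W$ we have $G^\top PG\le CW$ for some $C\geq1$. For $\gamma<1/C$ it follows that
$$W(z-\gamma G(z))\le(1-2\gamma+C\gamma^2)\,W(z)\le(1-\gamma)\,W(z),$$
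which proves the last assertion. $\square$

## 6. Discussion and Conclusion

For a generic cost with $k\ge3m-1$, the existence of a conjecture behind a rule says only that the rule is admissible. Any further explanatory content must come from the form of the conjecture. For $m\ge2$ and smaller $k$, the framework does restrict behavior, and on an open set of strongly monotone games it excludes the implicit rule.

Our results concern the update (1). The fast and regularized variants in [4] add further terms, and our lower bounds do not cover those larger classes. The conjectures we construct use global knowledge of the costs and need not predict the opponents accurately.

Two questions remain. One is to describe all conjectural rules when $k<2m$, a range in which nonlocal tests such as Lemma 2(a) can matter. The other is to determine how the thresholds change when conjectures must also be approximately correct.

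## Appendix A. Properties of Generic Costs

We use the jet and multijet transversality theorems [10, Theorems II.4.9 and II.4.13]. Let $\mathcal W$ be a submanifold of the space of $N$-tuples of $r$-jets of maps $X\to\mathbb R^b$ at distinct points. For a generic smooth map, the associated $N$-fold jet map is transverse to $\mathcal W$. In particular, it misses $\mathcal W$ if $\operatorname{codim}\mathcal W>N\dim X$.

We also use the fact that the $a\times b$ matrices of rank $r$ form a submanifold of codimension $(a-r)(b-r)$.

*Proof of Proposition 1.* The entries $\partial_{y_j}f$ and $\partial_{x_a}\partial_{y_j}f$ of $E$ are distinct jet coordinates. Transversality to $\{p=0\}$ gives (a).

If $k\ge m$, the strata of $\{\operatorname{rank}E<m\}$ have codimension at least $2(k-m+1)>0$. The set $Z\cup\Sigma=Z\cup\{\operatorname{rank}E<m\}$ is therefore closed and generically null, which is (b). If $k\ge3m-1$, this codimension exceeds $m+k$, which gives (e).

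For (c), let $N=m+k+1$. Consider $N$ distinct points with the same $y$, with nonzero externalities spanning the same line, and with $\Pi\ne0$ at each point. The first two conditions have total codimension $(N-1)(2k-1)$.

Given $p$, the last condition says that the map $\mathbb R^m\to\mathbb R^k/\operatorname{span}p$ induced by $D_xp$ is not injective. Since $k-1\ge m$, this adds at least one to the codimension for each point. Every rank stratum thus has codimension at least
$$(N-1)(m+k)+N>N(m+k).$$
Generically, each level set in (c) therefore has fewer than $N$ points with $\Pi\ne0$. At its other points, $x\mapsto q(x,y)$ is an immersion, so those points are isolated in the level set. Hence the level set is countable.

For (d), let $k\ge2m$. The conditions $p=0$ and $\operatorname{rank}D_xp<m$ together have codimension at least $k+(k-m+1)>m+k$. Generically they never hold together, and then $\Sigma=\{\operatorname{rank}E<m\}$ is closed. If $m=1$, this set is empty, so assume $m\ge2$. The condition $\operatorname{rank}E\le m-2$ has codimension at least $3(k-m+2)>m+k$. Thus generically $\dim\Pi=2$ on $\Sigma$.

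There are finitely many choices of labels for the chart (3). Each is valid on an open set of $3$-jets, where $\nabla_uq_j$ and $\nabla_u^2q_j$, $j\le\ell$, are smooth functions of the jet. Adding $\sum_{j\le\ell}y_jT_j(u)$ to $f$, for polynomials $T_j$, leaves the chart unchanged and adds $T_j/p_k$ to $q_j$. This varies the gradients and symmetric Hessians arbitrarily, so together they define a submersion on that set of jets.

Transversality to $\{\nabla_uq_j=0,\ j\le\ell\}$ gives (N1). Within this set, failure of (N2) means that an $\ell\times3$ matrix has rank at most two. The total codimension is at least
$$2\ell+(\ell-2)=3k-3m+1>m+k.$$
Hence (N2) also holds generically at every point of $\Sigma$. $\square$
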